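# Distributed Simultaneous Inference in Generalized Linear Models with Any Number of Sub-datasets: the Exact Communication Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-round divide-and-combine inference in a generalized linear model with $p$ covariates, when $N$ observations are stored in $K$ sub-datasets of average size $n$. The confidence distribution method of Tang, Zhou and Song matches the centralized maximum likelihood estimator under three requirements: $K$ grows more slowly than $N^{1/2}$, the coefficients are sparse, and every local design is well conditioned. For light-tailed designs we construct a randomized confidence density that removes all three. We then determine its exact cost. For linear, logistic and Poisson regression with $K\ge N^{1/2}$ and $p$ any power of $n$ below one, full efficiency in one round requires, and is attained with,
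$$B^*=\frac{p^2}{8}\log_2\frac np$$
bits per sub-dataset, up to a factor $1+o(1)$. With an expected budget of $B$ bits, the smallest asymptotic variance that can be guaranteed over all such designs is $\max(1,B^*/B)$ times the centralized variance.

## 1. Introduction

We consider a generalized linear model (GLM) whose data are held at $K$ sites. Each site sends one message to a server, which must produce joint confidence regions for regression coefficients. The benchmark is the maximum likelihood estimator (MLE) computed from all $N$ observations. We ask how large $K$ may be, and how long the messages must be, if no efficiency is to be lost.

The usual one-round method averages local estimates, often with information matrices as weights [1, 2]. Debiased lasso versions were developed in [3, 4]. Tang, Zhou and Song [5] multiply normal confidence densities [6, 7] centred at bias-corrected lasso estimates. Their main result, Theorem 2 of [5], asserts full efficiency when $K=O(N^{1/2-\xi})$ and $p=O(n_{\inf}^{\delta})$, where $\xi>0$, $\delta<1$ and $n_{\inf}$ is the smallest local sample size. It assumes that each local design is well conditioned and that the number of signals is $o\{(n_{\inf}/p)^{1/2}/\log p\}$.

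Later one-round methods also restrict $K$, because local bias does not average out. Without sparsity, Zhou et al. [8] obtain efficiency for $K=o(N^{1/2}/p)$. In fixed dimension, Gu and Chen [9] reach $K=o(N^{2/3})$ by bias correction. Montagnani, Coolen and Jonker [10] and Zhang [11] transmit derivative tensors of order three or four, which have order $p^3$ or $p^4$ entries and still leave a Taylor remainder. Further rounds of communication lift the restriction [12, 13]. The one-round results of [14] allow many sites, but concern rates of convergence and not efficiency.

Lower bounds for distributed regression [15, 16, 17] give critical message lengths that are roughly linear in $p$, up to constants or logarithms. Bounds quadratic in $p$ are known for solving regression problems with worst-case inputs [18, 19]. To our knowledge, the cost of statistical efficiency has not been determined when the local designs differ and are unknown to the server.

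This paper makes two contributions.

(i) We give a one-round estimator that is asymptotically equivalent to the centralized MLE, with no upper limit on $K$, no sparsity and no rank condition on any local design (Theorem 2). Once $K\ge p$, the only requirement on the dimension is $p\le n^\delta$, where $n=N/K$ and $\delta<1$.

(ii) For $K\ge N^{1/2}$ we find the exact trade-off between message length and asymptotic variance, including the constant (Theorems 1 and 3). The lower bound applies to all one-round procedures.

The construction borrows several devices. Subsampling a Taylor remainder comes from Markov chain Monte Carlo for large data [20, 21]. Removing bias by random truncation is due to McLeish [22] and Rhee and Glynn [23]. Greedy deletion of high-leverage rows follows Dunagan and Vempala [24], and stochastic rounding is standard [25]. The lower bound uses the van Trees argument [26] with the Fisher information of a message, as in [17, 27]. The main new step is an entropy inequality (Lemma 4) whose constant matches that of a covering of positive definite matrices (Lemma 1).

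Section 2 constructs the local message. Section 3 combines the messages, and Section 4 shows that their length is optimal. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Compressed Confidence Distributions for Sub-datasets

The covariates $x_i\in\mathbb R^p$ are fixed. The responses $y_i$ are independent, with densities $\exp\{y\theta_i-b(\theta_i)\}$ relative to a common measure, where $\theta_i=x_i^T\beta_0$. The dispersion is known and has been absorbed into $y$ and $b$. Site $k$ holds $n_k$ observations with design $X_k$, and $X$ is the pooled design. The sizes $n_k$ are known. Put $n=N/K$ and $\bar n_k=\max(n_k,n)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|a\|_G^2=a^TGa$.

The $\theta_i$ lie in a known interval $\Theta$. In the linear model $\Theta=\mathbb R$. Otherwise $\Theta$ is a compact interval in the interior of the natural parameter space. Let $\Pi$ be the projection onto $\Theta$ and put $v(\theta)=b''(\Pi\theta)$. Let $\bar b$ be the extension of $b$ from $\Theta$ to $\mathbb R$ with $\bar b''=v$, and put $\mu=\bar b'$. The function $v$ is Lipschitz and is bounded away from zero and infinity. The error in linearizing the mean at $t$ is
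$$\psi(\theta,t)=\mu(\theta)-\mu(t)-v(t)(\theta-t).$$

Limits are taken as $n\to\infty$. Fix a sequence $L\ge\log n$ with $L=n^{o(1)}$, for example $L=\log^2n$. The tuning constants are
$$\gamma=L^{-3},\quad \lambda=\gamma p,\quad m=\frac pL+L^3\Big(1+\frac pK\Big),\quad \pi=\frac mn,\quad \epsilon_k^2=\gamma\min\Big(1,\frac Kp\Big)\frac{n}{\bar n_k}.$$

### 2.1. Trimmed Ridge Regression in Generalized Linear Models

Site $k$ starts with the set $\mathcal I_k$ of all its rows and the matrix
$$G_k=\lambda I+\sum_{i\in\mathcal I_k}x_ix_i^T .$$
While some $i\in\mathcal I_k$ has $x_i^TG_k^{-1}x_i>\gamma$, it deletes the first such row and recomputes $G_k$. From now on $\mathcal I_k$ and $G_k$ denote the final values. They do not depend on the responses.

The site minimizes
$$\sum_{i\in\mathcal I_k}\{\bar b(x_i^T\beta)-y_ix_i^T\beta\}+\frac\lambda2\|\beta\|^2 \tag{1}$$
and rounds each coordinate of the minimizer to the nearest multiple of $1/\bar n_k$. Call the result $\tilde\beta_k$. It need not be consistent, because $X_k$ may have low rank. Define
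$$S_k(\beta)=\sum_{i\in\mathcal I_k}x_i\{y_i-\mu(x_i^T\beta)\},\qquad g_k=S_k(\tilde\beta_k),\qquad H_k=\sum_{i\in\mathcal I_k}v(x_i^T\tilde\beta_k)x_ix_i^T.$$

### 2.2. Confidence Density with a Randomized Remainder

Stochastic rounding replaces a number by one of its two neighbours on a grid, with probabilities that preserve its mean. The message has three parts, and all randomizations are independent.

**(a) Centre and score.** The site sends $\tilde\beta_k$ and the stochastic rounding $\hat g_k$ of $g_k$ to $\mathbb Z^p$.

**(b) Information matrix.** Fix in advance a smallest set $\mathcal Q_k$ of positive definite matrices with the following property. For every $G$ with $\lambda I\preceq G\preceq(\lambda+C_0\bar n_k)I$, some $Q\in\mathcal Q_k$ satisfies $e^{-2}Q\preceq G\preceq e^2Q$. The constant $C_0$ is given in (C2) below.

The site sends the index of such a matrix $Q_k$ for $G_k$. It also sends the upper triangle of $Q_k^{-1/2}H_kQ_k^{-1/2}$, stochastically rounded to multiples of $\epsilon_kp^{-1/2}$. The server completes the rounded matrix by symmetry and multiplies it on both sides by $Q_k^{1/2}$, obtaining $\hat H_k$.

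**(c) Two samples of covariates.** Let $x^{(j)}$ be $x$ with each coordinate truncated towards zero to a multiple of $\lceil n\rceil^{-10j}$. For each $i\in\mathcal I_k$ draw a depth $D_i\in\{0,1,\dots\}$ with $P(D_i\ge j)=2^{1-j}\pi$ for $j\ge1$. If $D_i\ge1$, send $D_i$ and $x_i^{(D_i)}$. For any function $f$ of $x$, the server can then evaluate
$$\mathcal A_i[f]=\frac{1\{D_i\ge1\}}{\pi}\Big[f(x_i^{(1)})+\sum_{j=2}^{D_i}2^{j-1}\{f(x_i^{(j)})-f(x_i^{(j-1)})\}\Big].$$
A second, independent sample with depths $D_i'$ gives $\mathcal A_i'[f]$.

The unnormalized confidence density $\hat h_k$ of site $k$ is defined by
$$\log\hat h_k(\beta)=\hat g_k^T(\beta-\tilde\beta_k)-\tfrac12(\beta-\tilde\beta_k)^T\hat H_k(\beta-\tilde\beta_k)-\sum_{i\in\mathcal I_k}\mathcal A_i\Big[\int_{x^T\tilde\beta_k}^{x^T\beta}\psi(\theta,x^T\tilde\beta_k)\,d\theta\Big].$$
The first two terms have the normal form used in [5]. The last estimates what that form omits. The gradient is
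$$\hat S_k(\beta)=\hat g_k-\hat H_k(\beta-\tilde\beta_k)-\sum_{i\in\mathcal I_k}\mathcal A_i[x\,\psi(x^T\beta,x^T\tilde\beta_k)]. \tag{2}$$

### 2.3. Examples

**Example 1.** In the linear model with unit variance, $\mu(\theta)=\theta$ and $\psi=0$. Thus $\log\hat h_k$ is quadratic.

**Example 2.** In the logistic model, $\mu(\theta)=e^\theta/(1+e^\theta)$ and $v=\mu(1-\mu)$ on $\Theta$. The criterion (1) has a unique minimizer even when the local data are separated.

**Example 3.** In the Poisson model, $\psi(\theta,t)=e^\theta-e^t(1+\theta-t)$ for $\theta,t\in\Theta$. These remainders are all nonnegative, so they need not cancel across sites.

### 2.4. Unbiasedness and Message Length

Let $R,c_0,C_0>0$ and $\delta\in(0,1)$ be known constants. For a set $I$ of rows, let $X_I$ be the corresponding submatrix of $X$. We assume the following.

**(C1)** $\|\beta_0\|\le R$, and $x_i^T\beta_0\in\Theta$ for all $i$.

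**(C2)** $X^TX\succeq c_0NI$, and $X_k^TX_k\preceq C_0\bar n_kI$ for all $k$.

**(C3)** $\|x_i\|^2\le Lp$ for all $i$, and $\|X_I\|^2\le L(|I|+K+p)$ for all sets $I$.

**(C4)** $p\max(1,p/K)\le n^\delta$.

Condition (C2) bounds only the pooled design from below. A site may have fewer than $p$ observations, or no variation in many covariates.

Condition (C3) is a tail condition. Suppose the rows are independent with bounded sub-Gaussian norms, possibly with different distributions, and $\log N=o(L)$. A net argument and a union bound over $I$ then give (C3) with probability tending to one.

Condition (C4) says that $p/n$ and $p^2/N$ are at most $n^{\delta-1}$. The second restriction is close to the condition $p^2=o(N)$ used for the centralized MLE [8]. It follows from the first when $K\ge p$.

**Theorem 1.** *Assume (C1)–(C4) and let $n$ be large. For every $\beta$, the conditional mean of $\hat S_k(\beta)$ given the data is $S_k(\beta)$. The messages have prefix-free binary codes whose expected length, averaged over the sites, is at most*
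$$\frac{p^2}8\log_2\frac np+\frac{p^2}4\log_2\max\Big(1,\frac pK\Big)+C\Big\{p^2\log L+L^4p\Big(1+\frac pK\Big)\Big\}. \tag{3}$$
*If the $n_k$ are equal, the bound holds at each site. If $K\ge p\ge L^4$, it equals $\{1+o(1)\}B^*$, where $B^*=(p^2/8)\log_2(n/p)$.*

**Remark 1.** We do not give a fast search over $\mathcal Q_k$. An explicit alternative is to obtain $Q_k$ by rounding the entries of $G_k$ to multiples of $\lambda/p$. Then $\|Q_k-G_k\|\le\lambda/2$, so $Q_k$ has the required property. This costs $O(p^2\log n)$ bits on average and leaves Theorem 2 unchanged.

## 3. Combined Estimation and Simultaneous Inference

The server first uses the second sample to compute a starting value,
$$\bar\beta\in\arg\max_{\|\beta\|\le R}\ \sum_{k=1}^K\Big(\hat g_k^T\beta-\sum_{i\in\mathcal I_k}\mathcal A_i'\big[\bar b(x^T\beta)-\mu(x^T\tilde\beta_k)x^T\beta\big]\Big). \tag{4}$$
This criterion is strongly concave with probability tending to one. The server then takes one Newton step on $\sum_k\log\hat h_k$. With $\hat S=\sum_k\hat S_k$ and $\hat J=-\nabla\hat S(\bar\beta)$, the combined estimator is
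$$\hat\beta=\bar\beta+\hat J^{-1}\hat S(\bar\beta). \tag{5}$$
If $\hat J$ is singular, set $\hat\beta=\bar\beta$. The centralized Fisher information is $J_N=\sum_{i=1}^Nv(\theta_i)x_ix_i^T$.

**Theorem 2.** *Assume (C1)–(C4), with no further restriction on $K$. For every deterministic sequence of unit vectors $h$,*
$$N^{1/2}h^T(\hat\beta-\hat\beta_{mle})=O_p(L^{-1/2}).$$
*Moreover $\|\hat J-J_N\|=o_p(N)$. For fixed $q$ and any deterministic $q\times p$ matrices $\Psi$ with orthonormal rows,*
$$(\Psi\hat J^{-1}\Psi^T)^{-1/2}\,\Psi(\hat\beta-\beta_0)\ \xrightarrow{d}\ \mathcal N(0,I_q).$$

Wald regions for any fixed number of contrasts therefore have the same asymptotic coverage and size as their centralized counterparts.

**Remark 2.** The range $K\ge N^{1/2}$ excluded in [5] is the range $K\ge n$. Throughout it, (C4) is just $p\le n^\delta$. Thus the dimension may grow as in [5], with the average sample size in place of the smallest, and all $p$ coefficients may be nonzero.

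## 4. Optimal Communication

We now take $n_k=n$ for all $k$, and call $(X,\beta_0)$ *admissible* if it satisfies (C1)–(C3).

In a *one-round procedure*, site $k$ maps its design, its responses and private random numbers to a word $M_k$ of a prefix-free binary code. The server computes an estimator $\check\beta$ from $M_1,\dots,M_K$. No computational restriction is imposed.

The procedure has *budget* $B$ if $E|M_k|\le B$ for every $k$ and every admissible pair, where $|M_k|$ is the word length. It has *variance factor* $V$ if
$$\frac{\check\beta_j-\beta_{0j}}{\{(J_N^{-1})_{jj}\}^{1/2}}\ \xrightarrow{d}\ \mathcal N(0,V)$$
along every sequence of admissible pairs and coordinates $j$. Full efficiency means $V=1$.

**Theorem 3.** *Consider the linear, logistic or Poisson model, with $0$ in the interior of $\Theta$, $c_0\le1/3$ and $C_0\ge2$. Suppose that*
$$K\ge n,\qquad \log N=o(L),\qquad L^4\le p\le n^\delta,\qquad B/B^*\to\kappa\in[0,\infty].$$
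*If $\kappa>0$, the smallest variance factor among one-round procedures with budget $B$ is*
$$\max(1,1/\kappa).$$
*If $\kappa=0$, no such procedure has a finite variance factor.*

For example, with $L=\log^2 n$ the theorem covers $p\asymp n^a$ and $K\asymp n^{a'}$ for all $0<a<1<a'$.

**Remark 3.** The constant $1/8$ has a geometric meaning. The hardest local designs have a row space of dimension $p/2$. Such a subspace has $p^2/4$ parameters, and each must be described to relative precision $(p/n)^{1/2}$. This takes $\frac12\log_2(n/p)$ bits per parameter.

## 5. Discussion

An exactly unbiased correction to the normal confidence density removes the limit on the number of sub-datasets. What remains is a limit on message length. Below $B^*$, the efficiency that can be guaranteed is proportional to the number of bits. The threshold is a worst case over designs, and shorter messages may suffice when all sites share one covariate distribution.

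Our assumptions are not uniformly weaker than those of [5]. We add the tail condition (C3), known bounds $R$ and $\Theta$, and a known dispersion. We also do not treat sparse models with $p^2$ of order $N$ or more; when $p\le n^\delta$, that case arises only for $K<p$.

The messages contain no individual response, but they do contain some covariate vectors. On average there are at most $2m$ per site, which is $o(p)$ in the setting of Theorem 3. We claim no privacy guarantee. Finally, Theorems 1 and 2 apply when $K<n$, but the exact threshold in that range is not determined here.

## Appendix. Proofs

The letters $c,C$ denote positive constants that depend only on the model and the constants in (C1)–(C4). We take $n$ large. By (C4), each of $p/n$ and $p^2/N$ tends to zero even after multiplication by a fixed power of $L$. In particular $1/n\le\pi\le1$.

Since $v$ is bounded and Lipschitz,
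$$|\psi(\theta,t)|\le C\min\{|\theta-t|,(\theta-t)^2\},\qquad|\partial_\theta\psi(\theta,t)|\le C\min\{1,|\theta-t|\}. \tag{6}$$
Since $\mu$ is affine on each side of $\Theta$, we have $\psi(\theta,t)=\psi(\theta,\Pi t)$. Hence $|\psi|$ and its Lipschitz constant in $t$ are at most $C(1+|\theta|)$, and $|\psi(\theta,t)|\le C$ for $\theta\in\Theta$. These bounds are trivial in the linear model.

For $i\in\mathcal I_k$ write $d_i=x_i^T(\tilde\beta_k-\beta_0)$ and $\psi_i=\psi(\theta_i,x_i^T\tilde\beta_k)$.

**Lemma 1.** *For $T\ge0$ there is a set $\mathcal Q$ of positive definite matrices with*
$$\log|\mathcal Q|\le p^2T/8+p\log(T+2)+Cp^2$$
*such that every $G$ with $I\preceq G\preceq e^TI$ satisfies $e^{-2}Q\preceq G\preceq e^2Q$ for some $Q\in\mathcal Q$.*

*Proof.* The Thompson metric $\|\log(Q^{-1/2}GQ^{-1/2})\|$ and the measure $(\det G)^{-(p+1)/2}dG$ are invariant under congruence. In terms of the logarithms $t_1,\dots,t_p$ of the eigenvalues, the measure has density proportional to $\prod_{i<j}2\sinh(|t_i-t_j|/2)$. This follows from the usual Vandermonde Jacobian.

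Let $\mathcal Q$ be a maximal $2$-separated subset of $\{I\preceq G\preceq e^TI\}$. By maximality it has the covering property. The open unit balls about its points are disjoint and lie in $\{t\in[-1,T+1]^p\}$.

On this cube the convex function $\sum_{i<j}|t_i-t_j|$ is largest at a vertex, so it is at most $p^2(T+2)/4$. Since $2\sinh(s/2)\le e^{s/2}$, the cube has volume at most $(T+2)^p\exp\{p^2(T+2)/8\}$.

To bound the volume of the unit ball about $I$ from below, restrict $t_i$ to $[(i-1)/p,(i-\frac12)/p]$ and use $2\sinh(s/2)\ge s$. The volume is at least
$$(2p)^{-p}\prod_{j=1}^{p-1}\frac{j!}{(2p)^j}\ge(2p)^{-p}\prod_{j=1}^{p-1}\Big(\frac j{2ep}\Big)^j\ge e^{-Cp^2}.$$
The ratio of the two volumes bounds $|\mathcal Q|$. ∎

**Lemma 2.** *If $f$ is Lipschitz on $\{\|x\|^2\le Lp\}$, then $E\mathcal A_i[f]=f(x_i)$ and*
$$\big\|\mathcal A_i[f]-\pi^{-1}1\{D_i\ge1\}f(x_i)\big\|\le\pi^{-1}1\{D_i\ge1\}\,n^{-9}\operatorname{Lip}(f).$$
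*Consequently $E\|\mathcal A_i[f]\|^2\le2\pi^{-1}\{\|f(x_i)\|^2+n^{-18}\operatorname{Lip}(f)^2\}$.*

*Proof.* All truncations of $x_i$ lie in the ball. Both $\|x_i-x_i^{(j)}\|$ and $\|x_i^{(j+1)}-x_i^{(j)}\|$ are at most $p^{1/2}n^{-10j}$. The inequality follows from
$$p^{1/2}\Big\{n^{-10}+\sum_{j\ge1}(2n^{-10})^j\Big\}\le n^{-9}.$$
The expectation is an absolutely convergent telescoping series with sum $f(x_i)$. ∎

**Lemma 3.** *For every $k$,*
$$E\|\tilde\beta_k-\beta_0\|_{G_k}^2\le Cp,\qquad E\sum_{i\in\mathcal I_k}\psi_i^2\le C\gamma p .$$
*In particular, $E\sum_{i\in\mathcal I_k}d_i^2\le Cp$ and $E\|\tilde\beta_k\|^2\le CL^3$.*

*Proof.* Drop the index $k$, and let all sums run over $\mathcal I_k$. Put $\varepsilon_i=y_i-\mu(\theta_i)$ and
$$F=\lambda I+\sum v(\theta_i)x_ix_i^T,\qquad\Delta=F^{-1}\sum x_i\varepsilon_i,\qquad a_i=x_i^T\Delta.$$
Then $cG\preceq F\preceq CG$ and $E\|\Delta\|_G^2\le Cp$.

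The $\varepsilon_i$ are independent and centred, with bounded fourth moments. Therefore $Ea_i^4\le C(x_i^TG^{-1}x_i)^2$. The numbers $x_i^TG^{-1}x_i$ are at most $\gamma$ and sum to at most $p$, so $E\sum a_i^4\le C\gamma p$.

The criterion (1) has Hessian at least $cG$ everywhere. Its gradient at $\beta_0+\Delta$ is $\sum x_i\psi(\theta_i+a_i,\theta_i)+\lambda\beta_0$. For any numbers $z_i$ we have $\|\sum x_iz_i\|_{G^{-1}}^2\le\sum z_i^2$. Hence $\Delta'=\tilde\beta-\beta_0-\Delta$ satisfies
$$E\|\Delta'\|_G^2\le C\Big(E\sum a_i^4+\lambda R^2+p/\bar n_k\Big)\le C\gamma p,$$
where the last term in brackets accounts for rounding. This proves the first bound.

By (6), $|\psi_i|\le C(a_i^2+|x_i^T\Delta'|)$. To see this, use the quadratic bound when $|a_i|\ge|x_i^T\Delta'|$ and the linear bound otherwise. Squaring and summing proves the second bound. The last two claims follow from the definition of $G$ and from $p/\lambda=L^3$. ∎

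**Proof of Theorem 1.** We have the exact identity
$$S_k(\beta)=g_k-H_k(\beta-\tilde\beta_k)-\sum_{i\in\mathcal I_k}x_i\psi(x_i^T\beta,x_i^T\tilde\beta_k).$$
Unbiasedness follows from (2), Lemma 2 and the definition of stochastic rounding.

To count bits we use $\sum_k\bar n_k\le2N$ and Jensen's inequality when averaging over sites.

An integer $j$ has a prefix-free code of length at most $C\log(2+|j|)$. Lemma 3 bounds $E\|\tilde\beta_k\|^2$ and gives $E\|g_k\|^2\le C\bar n_kp$. Part (a) therefore costs at most $Cp\log n$ bits on average.

Apply Lemma 1 with $T=\log(1+C_0\bar n_k/\lambda)$. The index of $Q_k$ costs at most $B^*+Cp^2\log L$ bits on average.

Since $0\preceq H_k\preceq CQ_k$, the rounded triangle is described by an integer vector of dimension $p(p+1)/2$ and norm at most $Cp/\epsilon_k$. By comparing volumes, there are at most $(C/\epsilon_k)^{p(p+1)/2}$ such vectors. The average cost is at most
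$$\tfrac14p(p+1)\log_2\{CL^3\max(1,p/K)\}.$$

A row of depth $j$ costs at most $Cjp\log n$ bits, and $ED_i=2\pi$. Part (c) thus costs at most $Cmp\log n\le C\{p^2+L^4p(1+p/K)\}$ bits on average.

Adding these costs gives (3). With equal $n_k$, no averaging is needed. The last claim follows from $\log L=o\{\log(n/p)\}$. ∎

We use the matrix Chernoff inequality [28, Theorem 1.1] in the following form. Suppose independent positive semidefinite $p\times p$ matrices have norms at most $a$, and their means sum to $\Sigma\succeq a'I$. For $0<\epsilon<1$, their sum lies between $(1-\epsilon)\Sigma$ and $(1+\epsilon)\Sigma$ with probability at least $1-2p\exp\{-\epsilon^2a'/(3a)\}$.

**Proof of Theorem 2.** Applying (C3) to the level sets of nonnegative numbers $z_i$ gives
$$\Big\|\sum_iz_ix_ix_i^T\Big\|\le L\Big\{\sum_iz_i+(K+p)\max_iz_i\Big\}. \tag{7}$$
In Steps 1–4, sums over $i$ run over the retained rows. Put $S=\sum_kS_k$, $J(\beta)=-\nabla S(\beta)$ and $J_0=J(\beta_0)$. The matrix $J_0$ is deterministic.

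Below we apply Lemma 2 to the functions
$$x\{\mu(x^T\beta)-\mu(x^T\tilde\beta_k)\},\qquad x\psi(x^T\beta,x^T\tilde\beta_k),\qquad xx^T\{v(x^T\beta)-v(x^T\tilde\beta_k)\},$$
with $\|\beta\|\le R$. Their Lipschitz constants are at most $Cn(1+\|\tilde\beta_k\|)$. By Lemma 3, the Lipschitz terms in Lemma 2 add only $O_p(Nn^{-14})$ to each variance bound. We omit them.

*Step 1: trimming.* Each deletion multiplies $\det G_k$ by less than $1-\gamma$. Site $k$ therefore deletes at most $\gamma^{-1}p\log(1+C_0\bar n_k/\lambda)$ rows, and all sites together delete at most $CL^4Kp$. By (C3),
$$0\preceq J_N-J_0\preceq CL^5Kp\,I. \tag{8}$$
Since $L^5Kp=o(N)$, we have $cNI\preceq J(\beta)\preceq CNI$ for every $\beta$.

*Step 2: the starting value.* The negative Hessian of (4) is $\sum_i\mathcal A_i'[v(x^T\beta)xx^T]$. By Lemma 2, uniformly over $\|\beta\|\le R$, it is at least
$$\pi^{-1}\sum_i1\{D_i'\ge1\}\,(c\,x_ix_i^T-Cn^{-8}I).$$
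The second part has norm $O_p(Nn^{-8})$. For the first part, use the matrix Chernoff inequality, noting that $N\pi/(Lp)\ge L^2$ and $\log p\le L$. It follows that the negative Hessian is at least $cNI$ on the whole ball, with probability tending to one.

Given the data, the gradient of (4) at $\beta_0$ has mean $S(\beta_0)$. The trace of its conditional covariance is at most
$$Kp+C\pi^{-1}Lp\sum_id_i^2=O_p(L^2Np),$$
because $m\ge p/L$. Also $E\|S(\beta_0)\|^2\le CNp$. Strong concavity and the first-order condition on the ball now give
$$\|\bar\beta-\beta_0\|^2=O_p(L^2p/N).$$

Put $e_i=x_i^T(\bar\beta-\beta_0)$. By (C2), (C3), (7) and $(K+p)p\le2N$,
$$\sum_ie_i^2=O_p(L^2p),\qquad\max_ie_i^2=O_p(L^3p^2/N),\qquad\Big\|\sum_ie_i^2x_ix_i^T\Big\|=O_p(L^4p). \tag{9}$$
The Cauchy–Schwarz inequality then gives
$$\|J(\bar\beta)-J_0\|^2=O_p(L^4Np), \tag{10}$$
$$\|S(\bar\beta)-S(\beta_0)+J_0(\bar\beta-\beta_0)\|\le C\sup_{\|a\|=1}\sum_i|a^Tx_i|e_i^2=O_p(L^3p). \tag{11}$$

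*Step 3: randomization errors.* Let $E^*$ denote expectation given the data, the $\hat g_k$ and the $D_i'$. These determine $\bar\beta$. Under $E^*$, the matrix rounding errors and the sampling errors of the $\mathcal A_i$ are independent and centred. For any vectors $a,a'$,
$$E^*\{a^T(\hat H_k-H_k)a'\}^2\le C\epsilon_k^2p^{-1}\|a\|_{G_k}^2\|a'\|_{G_k}^2. \tag{12}$$

Let $\bar\psi_i=\psi(x_i^T\bar\beta,x_i^T\tilde\beta_k)$. By (6),
$$|\bar\psi_i-\psi_i|\le C|e_i|\min(1,|d_i|+|e_i|).$$
Lemma 3 and (9) give $\max_i|\bar\psi_i|=O_p(1)$ and $\sum_i\bar\psi_i^2=O_p(\gamma Kp)$. They also give $\sum_k\|\bar\beta-\tilde\beta_k\|_{G_k}^2=O_p(L^2Kp)$.

Write $\hat S(\bar\beta)=S(\bar\beta)+\zeta_0+\zeta$, where $\zeta_0=\sum_k(\hat g_k-g_k)$ satisfies $E\|\zeta_0\|^2\le Kp$. By (12), Lemma 2 and (7),
$$\sup_{\|a\|=1}E^*(a^T\zeta)^2=O_p\Big\{\frac{\gamma n}p\,L^2Kp+\frac nm\,L(\gamma Kp+K+p)\Big\}=O_p(N/L). \tag{13}$$
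The last equality uses $m\ge L^2(\gamma p+1+p/K)$.

Next,
$$\hat J=\sum_k\hat H_k+\sum_k\sum_{i\in\mathcal I_k}\mathcal A_i[xx^T\{v(x^T\bar\beta)-v(x^T\tilde\beta_k)\}],\qquad E^*\hat J=J(\bar\beta).$$
Apply (12), Lemma 2 and (7), now with $z_i=\min\{1,(e_i-d_i)^2\}$. This gives
$$\sup_{\|a\|=1}E^*\|\{\hat J-J(\bar\beta)\}a\|^2\le C\sum_k\epsilon_k^2\bar n_k^2+O_p(\pi^{-1}Lp\cdot L^3Kp)=O_p(\gamma N^2/p). \tag{14}$$
Indeed, the first term is at most $C\gamma N^2/p$, and the second is $O_p(L^5Np)$.

Sum (13) and (14) over an orthonormal basis and use (10). We obtain $\|\zeta\|^2=O_p(Np/L)$ and $\|\hat J-J_0\|=o_p(N)$. Together with (8), the latter proves $\|\hat J-J_N\|=o_p(N)$. Since $\|S(\bar\beta)\|=O_p\{L(Np)^{1/2}\}$, we also get
$$\|\hat\beta-\bar\beta\|=O_p\{L(p/N)^{1/2}\}.$$

*Step 4: linear expansion.* By (5),
$$J_0(\hat\beta-\beta_0)-S(\beta_0)=\{S(\bar\beta)-S(\beta_0)+J_0(\bar\beta-\beta_0)\}+\zeta_0+\zeta+(J_0-\hat J)(\hat\beta-\bar\beta).$$
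Take the inner product with the bounded deterministic vector $a=NJ_0^{-1}h$. By (11), (13) and the bound on $\zeta_0$, the first three terms contribute $O_p\{(N/L)^{1/2}\}$. By (10) and (14), the last contributes
$$O_p\{N(\gamma/p)^{1/2}\cdot L(p/N)^{1/2}\}=O_p\{(N/L)^{1/2}\}.$$

Let $S_N$ be the score of all $N$ observations at $\beta_0$. The variance of $h^TJ_0^{-1}S(\beta_0)-h^TJ_N^{-1}S_N$ is $h^T(J_0^{-1}-J_N^{-1})h$, which is $o\{(NL)^{-1}\}$ by (8). Therefore
$$h^T(\hat\beta-\beta_0)=h^TJ_N^{-1}S_N+O_p\{(NL)^{-1/2}\}. \tag{15}$$
The leading term satisfies Lyapunov's condition, because
$$\max_i(h^TJ_N^{-1}x_i)^2/(h^TJ_N^{-1}h)\le CLp/N\to0.$$
The Cramér–Wold device and Slutsky's theorem give the stated normal limit.

*Step 5: the centralized MLE.* Extend $b$ as in Section 2, but from a slightly larger interval, and maximize the resulting log-likelihood of all the data. By strong concavity, the maximizer is within $O_p\{(p/N)^{1/2}\}$ of $\beta_0$. Its linear predictors therefore differ from the $\theta_i$ by $o_p(1)$, uniformly in $i$.

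With probability tending to one it is thus a stationary point of the true, strictly concave log-likelihood, and equals $\hat\beta_{mle}$. The argument for (11), applied to all rows, shows that it also satisfies (15). Subtracting the two expansions completes the proof. ∎

For the lower bound put $p_1=\lfloor p/2\rfloor$, $p_2=p-p_1$ and $v_0=b''(0)$. Let $\mathsf H(M)$ be the entropy of $M$ in bits.

**Lemma 4.** *Let $A$ be a $p_1\times p_2$ matrix of independent $\mathcal N(0,\alpha^2)$ entries, let $\xi\in\mathbb R^{p_1}$ be independent of $A$, and let $M$ be discrete. Let $w$ be uniform on the sphere of radius $\omega$ in $\mathbb R^{p_2}$, and let $z\sim\mathcal N(0,I_{p_1})$. Suppose that $w$, $z$ and $(A,\xi,M)$ are independent. If $u=\xi+Aw+\sigma z$ with $0<\sigma<\alpha\omega$, then*
$$E\|E(z\mid M,u,w)\|^2\le\frac{2\mathsf H(M)/(p_2-1)+p_1}{\log_2(\alpha^2\omega^2/\sigma^2)} .$$

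*Proof.* Denote the left side by $t$. We show that a predictor of $z$ yields information about $A$ at every scale between $\sigma/\omega$ and $\alpha$.

Take three further independent variables: $w_0$ uniform on the sphere of radius $\omega$, a $p_1\times(p_2-1)$ standard Gaussian matrix $Z$, and a uniform unit vector $e\in\mathbb R^{p_2-1}$. Let the columns of $\Gamma=\Gamma(w_0)$ be an orthonormal basis of $w_0^\perp$. Put
$$\mathcal S=(\xi,w_0,Aw_0),\qquad Y_\tau=A\Gamma+\tau^{1/2}Z.$$

Fix $\tau\ge\tau_0=\sigma^2/\omega^2$. Let $s=\sigma\tau^{-1/2}$ and $s'=(1-s^2/\omega^2)^{1/2}$, and set
$$w=s'w_0+s\Gamma e,\qquad z=Ze.$$
By rotation invariance, these variables have the joint law with $(A,\xi,M)$ required in the statement. Moreover,
$$u=\xi+Aw+\sigma z=\xi+s'Aw_0+sY_\tau e.$$
So $(M,u,w)$ is a function of $(M,\mathcal S,Y_\tau,e)$. Since $e$ is independent of $(M,\mathcal S,Y_\tau,Z)$, Jensen's inequality gives
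$$t\le E\|E(Z\mid M,\mathcal S,Y_\tau)e\|^2=\frac{E\|E(Z\mid M,\mathcal S,Y_\tau)\|_F^2}{p_2-1}.$$

Let $\mathsf h$ be differential entropy in nats. De Bruijn's identity [29] states that the derivative of entropy with respect to the variance of added Gaussian noise is half the trace of the Fisher information. The conditional score of $Y_\tau$ is $-\tau^{-1/2}E(Z\mid M,\mathcal S,Y_\tau)$. Hence
$$\frac d{d\tau}\mathsf h(Y_\tau\mid M,\mathcal S)=\frac{E\|E(Z\mid M,\mathcal S,Y_\tau)\|_F^2}{2\tau}\ge\frac{(p_2-1)t}{2\tau}.$$
Integrate from $\tau_0$ to $\alpha^2$. Conditioning on $M$ lowers differential entropy by an amount between $0$ and $\mathsf H(M)\log2$. Therefore
$$\frac{(p_2-1)t}2\log\frac{\alpha^2}{\tau_0}\le\mathsf h(Y_{\alpha^2}\mid\mathcal S)-\mathsf h(Y_{\tau_0}\mid\mathcal S)+\mathsf H(M)\log2.$$
Given $\mathcal S$, the entries of $Y_\tau$ are independent $\mathcal N(0,\alpha^2+\tau)$ variables. The difference of entropies is thus at most $\frac12p_1(p_2-1)\log2$. Rearranging proves the lemma. ∎

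The next lemma lets us apply Lemma 4 to discrete responses.

**Lemma 5.** *Assume the conditions of Theorem 3 and put $\nu=\lfloor n/p_1\rfloor$. Let $\vartheta\sim\mathcal N(0,L^{-2}I_{p_1})$. Given $\vartheta$, let $y$ consist of $\nu$ independent responses at each natural parameter $\vartheta_l$. Let $\varrho$ be the gradient in $\vartheta$ of the joint log density of $(\vartheta,y)$.*

*There are numbers $\sigma_1$ with $\sigma_1^2\nu v_0\to1$ and, on an enlarged probability space, vectors $\xi_1,z_1$ such that $z_1\sim\mathcal N(0,I_{p_1})$ is independent of $(y,\xi_1)$ and*
$$P(\vartheta\ne\xi_1+\sigma_1z_1)\to0,\qquad E\|\sigma_1\varrho+z_1\|^2=o(p_1),\qquad E\|\sigma_1\varrho\|^4\le Cp_1^2.$$

*Proof.* Let $T_l$ be the sum of the responses at $\vartheta_l$. Then
$$\varrho_l=T_l-\nu b'(\vartheta_l)-L^2\vartheta_l.$$
In all three models, the fourth central moment of a response is at most $Ce^{C|\vartheta_l|}$. Hence $E\varrho_l^4\le C\nu^2$, which gives the last bound.

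The posterior is a product of log-concave densities. Let $\hat\vartheta_l$ be their modes and put $F_l=\nu b''(\hat\vartheta_l)+L^2$. Since $\nu\ge n^{1-\delta}$, Gaussian tail bounds and Bernstein's inequality give
$$\max_l|\vartheta_l|=o_p(1),\qquad \max_l|T_l/\nu-b'(0)|=o_p(1).$$
The equation for the mode gives $|b'(\hat\vartheta_l)-b'(0)|\le|T_l/\nu-b'(0)|$. So there is an event, determined by $y$ and of probability tending to one, on which $\max_l|\hat\vartheta_l|$ is bounded by a deterministic null sequence. On this event $F_l=\{1+o(1)\}\nu v_0$ uniformly in $l$. The following expansions are uniform on it.

Fix $D$ with $p_1\nu^{-D}\to0$, and consider the posterior density of $t=F_l^{1/2}(\vartheta_l-\hat\vartheta_l)$. On $|t|\le\log\nu$, for any fixed $J$, its logarithm is a constant plus
$$-\frac{t^2}2+\sum_{j=3}^Ja_jt^j+O\{\nu^{-(J-1)/2}|t|^{J+1}\},\qquad a_j=O(\nu^{1-j/2}).$$
By log-concavity, the mass outside this interval is $O(e^{-c\log^2\nu})$.

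Let $\phi_s$ be the centred normal density of variance $s$. Take $J$ large, expand the exponential of the sum to a fixed high order, and normalize. The density is then within $O(\nu^{-D})$ in $L^1$ of $\phi_1(1+P)$, where $P$ is a polynomial of bounded degree with coefficients $O(\nu^{-1/2})$.

Expanding $P$ in Hermite polynomials gives $\phi_1P=\sum_jc_j\phi_1^{(j)}$, a finite sum with $c_j=O(\nu^{-1/2})$. With $\epsilon=1/\log\nu$,
$$\phi_1(1+P)=\phi_{1-\epsilon}*f,\qquad f=\phi_\epsilon+\sum_jc_j\phi_\epsilon^{(j)}.$$
We have $|\phi_\epsilon^{(j)}(t)|\le C\epsilon^{-j}(1+|t|)^j\phi_\epsilon(t)$. Hence $0\le f\le2\phi_\epsilon$ on $|t|\le\log\nu$, and the integral of $|f|$ elsewhere is $O(\nu^{-D})$. Restricting $f$ to this interval and normalizing gives a probability density with second moment $O(\epsilon)$, at $L^1$ distance $O(\nu^{-D})$ from $f$.

Choose a deterministic $\sigma_1^2=\{1-o(1)\}/(\nu v_0)$ that is at most every $(1-\epsilon)/F_l$ on the event. Split a normal component of variance $\sigma_1^2$ off each coordinate. The full posterior is then within $O(p_1\nu^{-D})$ in total variation of the law of $\hat\vartheta+\sigma_1(\zeta+z_1)$. Here $z_1$ is standard normal and independent of $(y,\zeta)$, and $E\|\zeta\|^2=o(p_1)$. Off the event, put $\zeta=0$.

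Set $\xi_1=\hat\vartheta+\sigma_1\zeta$ and take a maximal coupling given $y$. This proves the first assertion.

Finally, by the mean value theorem, $\varrho_l=-\{1+o_p(1)\}\nu v_0(\vartheta_l-\hat\vartheta_l)$ uniformly in $l$. Thus $\|\sigma_1\varrho+z_1\|^2=o_p(p_1)$. The fourth moment bound gives uniform integrability, and the second assertion follows. ∎

**Proof of Theorem 3.** Steps 1–3 show that a procedure with budget $B$ and finite variance factor $V$ must satisfy $V\min(1,\kappa)\ge1$. Step 4 shows that equality is attained when $\kappa>0$.

*Step 1: a prior on designs and coefficients.* Put $\omega=1/L$, $\alpha^2=1/(L^2p_1)$ and $s^2=\alpha^2(1+\omega^2)$. Take $A$ and $w$ as in Lemma 4, and $\eta\sim\mathcal N(0,\alpha^2I_{p_1})$, all independent. Then $u=\eta+Aw$ has law $\mathcal N(0,s^2I)$ and is independent of $w$.

Let $\beta_0=(u,w)$. Given $\beta_0$, draw $A_k$ for $k\le K_1=\lceil K/2\rceil$ independently from the conditional law of $A$. Put $\eta_k=u-A_kw$. Each triple $(A_k,\eta_k,w)$ has the law of $(A,\eta,w)$.

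For $k\le K_1$, let $O_k$ be an independent Haar orthogonal matrix of order $p_1$. Form the $n\times p_1$ matrix $U_k$ by repeating each row of $p_1^{1/2}O_k$ exactly $\nu=\lfloor n/p_1\rfloor$ times and adding zero rows. For $k>K_1$, do the same with $p_2$ in place of $p_1$. Set
$$X_k=U_k(I,\,-A_k)\quad(k\le K_1),\qquad X_k=U_k(0,\,I)\quad(k>K_1).$$

Since $\log N=o(L)$, Gaussian and spherical tail bounds show that $\|\beta_0\|$, $\max_k\|A_k\|$ and $\max_i|\theta_i|$ all tend to zero in probability. Hence (C1), (C2) and the bound on $\|x_i\|$ hold with probability tending to one, and
$$\|J_N-\tfrac12v_0NI\|=o_p(N). \tag{16}$$

To check the rest of (C3), condition on the $A_k$, with $\max_k\|A_k\|\le1$. Consider $j$ nonzero rows with no repetitions among them, and a unit vector $a$. The contribution of each site to $\sum(x_i^Ta)^2$ is at most twice a sum of squared coordinates of a uniform vector on the sphere of radius $p_1^{1/2}$ or $p_2^{1/2}$. By Jensen's inequality and independence of the $O_k$, the moment generating function of the total at positive arguments is at most that of $2\chi_j^2$.

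There are at most $Kp$ distinct rows. A net of $9^p$ unit vectors and a union bound show that, with probability tending to one, all such sets of rows have squared operator norm at most
$$C\{p+j\log(eKp/j)\}\le C\{p+(j+K/n)\log n\}.$$
The nonzero rows of any set $I$ split into at most $\nu$ such sets. Therefore
$$\|X_I\|^2\le C\{n+(|I|+K)\log n\}.$$
This implies (C3), because $K\ge n$ and $\log n=o(L)$. Thus the prior probability $\epsilon_0$ of an inadmissible pair tends to zero.

*Step 2: the information in one message.* Fix $k\le K_1$. The responses at this site have natural parameters $U_k\eta_k$. Let $\rho_k$ be the gradient in $\eta_k$ of the log density of $(\eta_k,y_k)$ given $O_k$. We claim that, uniformly in $k$,
$$E\|E(\rho_k\mid M_k,u,w)\|^2\le v_0np_1\{\min(1,\kappa)+o(1)\}. \tag{17}$$

Apply Lemma 5 to $\vartheta=p_1^{1/2}O_k\eta_k$, which is independent of $(O_k,A_k,w)$. Put
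$$\sigma=p_1^{-1/2}\sigma_1,\quad\xi=p_1^{-1/2}O_k^T\xi_1,\quad z=O_k^Tz_1,\quad u'=\xi+A_kw+\sigma z.$$
Then $\sigma^2v_0n\to1$, $P(u'\ne u)\to0$ and $E\|\sigma\rho_k+z\|^2=o(p_1)$. The last relation and Jensen's inequality prove (17) when $\kappa\ge1$.

Suppose $\kappa<1$. The budget is guaranteed only for admissible pairs, so we truncate the message. Let $\epsilon_1=\epsilon_0^{1/2}+1/n$. Put $M'=M_k$ if $|M_k|\le B/\epsilon_1$, and let $M'$ be a null symbol otherwise. Then
$$P(M'\ne M_k)\le\epsilon_0+\epsilon_1,\qquad\mathsf H(M')\le1+B(1+\epsilon_0/\epsilon_1).$$

The variable $M'$ is a function of $(A_k,O_k,y_k)$ and private random numbers. Hence $w$, $z$ and $(A_k,\xi,M')$ are independent, and $\xi$ is independent of $A_k$. Also
$$\log_2(\alpha^2\omega^2/\sigma^2)\sim\log_2(n/p),\qquad p_1(p_2-1)\sim p^2/4.$$
With $W'=(M',u',w)$, Lemma 4 gives
$$E\|E(z\mid W')\|^2\le p_1\{\kappa+o(1)\}.$$

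Let $W=(M_k,u,w)$ and $g(W)=E(-\sigma\rho_k\mid W)$. For fixed $D$ put $g_D=g\,1\{\|g\|^2\le Dp_1\}$. The fourth moment bound in Lemma 5 gives $E\|g\|^2\le E\|g_D\|^2+Cp_1/D$. Since $P(W\ne W')\to0$,
$$\begin{aligned}E\|g_D(W)\|^2&=E\{-2\sigma\rho_k^Tg_D(W)-\|g_D(W)\|^2\}\\&=E\{2z^Tg_D(W')-\|g_D(W')\|^2\}+o(p_1)\\&\le E\|E(z\mid W')\|^2+o(p_1).\end{aligned}$$
Letting $n\to\infty$ and then $D\to\infty$ proves (17).

*Step 3: from information to variance.* Given $(u,w)$, the sites are independent. For $k\le K_1$, the conditional density of $(A_k,O_k,y_k)$ is
$$\frac{f(A_k)\,f(O_k)\,f(\eta_k,y_k\mid O_k)}{f(u)},\qquad\eta_k=u-A_kw,$$
where each $f$ is the density of its arguments. Its score in $u$ is $\rho_k+u/s^2$, which has conditional mean zero. The law of the other sites does not involve $u$. The score in $u$ of the joint law of the parameter and all the data is therefore
$$\Lambda=-u/s^2+\sum_{k\le K_1}(\rho_k+u/s^2).$$

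Let $\bar\Lambda=E(\Lambda\mid M_1,\dots,M_K,u,w)$. This replaces each $\rho_k$ by $E(\rho_k\mid M_k,u,w)$. The resulting summands are centred and independent given $(u,w)$. By (17), some $j\le p_1$ satisfies
$$E\bar\Lambda_j^2\le s^{-2}+K_1v_0n\{\min(1,\kappa)+o(1)\}=\tfrac12v_0N\{\min(1,\kappa)+o(1)\}.$$

Put $T=(v_0N/2)^{1/2}(u_j-\check\beta_j)$. By Step 1, (16) and the definition of the variance factor, $T$ converges in law to $\mathcal N(0,V)$ under the prior.

Let $\varphi(t)=D\arctan(t/D)$. Integrate by parts in $u_j$, holding $w$, the data and all random numbers fixed. This gives
$$(v_0N/2)^{1/2}E\varphi'(T)=-E\{\varphi(T)\Lambda_j\}=-E\{\varphi(T)\bar\Lambda_j\}.$$
By the Cauchy–Schwarz inequality,
$$\{E\varphi'(T)\}^2\le\{\min(1,\kappa)+o(1)\}\,E\varphi(T)^2.$$
Letting $n\to\infty$ and then $D\to\infty$ yields $1\le\min(1,\kappa)V$.

*Step 4: attainment.* Let $\kappa>0$, and let $B_1=\{1+o(1)\}B^*$ be the bound (3). Each site independently becomes active with probability $\min\{1,(B-1)/B_1\}$. It sends one bit to say whether it is active and, if so, the message of Section 2. This respects the budget.

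The server treats each inactive site as having a zero design. Such a site contributes nothing to the estimators (4) and (5), so no message from it is needed.

Each local information matrix has norm at most $Cn$, and $K/\log p\to\infty$. By the matrix Chernoff inequality, the information of the active sites equals $\min(1,\kappa)J_N$ up to an error of norm $o_p(N)$. With probability tending to one, the modified design therefore satisfies (C1)–(C4), with a smaller $c_0$. Theorem 2, applied conditionally on the set of active sites, gives the variance factor $1/\min(1,\kappa)$. ∎
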